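# When Overfitting Reverses Causal Inference under the Additive Noise Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard method of causal inference regresses each of two variables on the other and compares entropies of the residuals. When one sample serves both steps, even a consistent regressor can lower the estimated entropy. We determine by how much. For a kernel plug-in estimate with bandwidth $\sigma$, the largest loss caused by a least squares fit with error $\rho/\log(1/\sigma)$, over any function class and with any penalty, is asymptotically $\rho\sqrt J$. Here $J$ is a monotone version of Fisher information. This gives a sharp threshold for reversal of the inferred direction. We also show that the residuals of any consistent linear smoother or convex least squares fit become an exact i.i.d. sample of errors after $o(n)$ of them are changed.

## 1 Introduction

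Under the additive noise model, $X$ causes $Y$ when $Y=f(X)+\eta$ with $\eta$ independent of $X$, and no such representation holds in reverse (Hoyer et al., 2009). Kpotufe, Sgouritsa, Janzing and Schölkopf (2014) analyzed a procedure that finds the direction from the entropies of regression residuals. They distinguished *decoupled* estimation, which splits the sample between regression and entropy estimation, from *coupled* estimation, which reuses it. Their coupled result concerns box-kernel regression and needs the regression error to be $o(\sigma^2)$. They cautioned that a smaller bandwidth, or empirical risk minimization over a rich class, could make the entropy estimate fit the regression error.

We ask how much entropy overfitting can actually remove, and when this is enough to reverse the answer. The critical regression error turns out to be of order $1/\log(1/\sigma)$, with an explicit constant. Given that error, the richness of the class plays no role.

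### 1.1 Inference from Estimated Residuals

Earlier analyses control the dependence between fit and sample in one of three ways.

- **Held-out residuals.** Devroye et al. (2012) and Györfi and Walk (2012) estimate general error densities in $L_1$ from points not used in the fit. Wornbard et al. (2026) use cross-fitting for kernel measures of residual dependence.
- **Smooth statistics.** Mooij et al. (2016) prove coupled consistency of the HSIC score, which is Lipschitz in the residuals.
- **Particular smoothers.** Efromovich (2005) and Samb (2011) obtain rates for the error density under smoothness of the regression function.

Some restriction is needed. Bott, Devroye and Kohler (2013) show that no density estimate is consistent under all vanishing perturbations of the data. We use a different restriction, which every least squares fit satisfies automatically.

### 1.2 Towards a Threshold: Main Difficulties

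When the regression error exceeds $\sigma$, a residual and the corresponding true error fall in different kernel windows, so the two density estimates cannot be compared term by term. Uniform convergence over the regression class is unavailable because the class is arbitrary. Leave-one-out arguments are unavailable because a nonconvex fit can jump when one response moves slightly.

## 2 Preliminaries

### 2.1 Setup and Notation

Let $(X,Y)$ have a joint density and finite variances, and let $(W,V)$ stand for either $(X,Y)$ or $(Y,X)$. Put $m(w)=\mathbb E[V\mid W=w]$ and $\xi=V-m(W)$. Given $W=w$, the error $\xi$ has density $p_w$ and distribution function $F_w$. Its marginal density is $p$. We do not assume that $\xi$ is independent of $W$.

From an i.i.d. sample $(W_i,V_i)_{i\le n}$, a regressor measurably produces fitted values $\mu_i=m_n(W_i)$. Write
$$T_i=\mu_i-m(W_i),\qquad r_i=V_i-\mu_i=\xi_i-T_i,\qquad \|T\|_{q,n}=\Big(\frac1n\sum_i|T_i|^q\Big)^{1/q}.$$
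We call the regressor *consistent* if $\|T\|_{1,n}\to0$ in probability. Given the design $W^n$, the $\xi_i$ are independent with densities $p_i=p_{W_i}$, and we view $T$ as a function of $(\xi_1,\dots,\xi_n)$. A subscript $i$ replaces $W_i$ in other notation as well.

We write $H$ for differential entropy, $|A|$ for Lebesgue measure, and "w.h.p." for "with probability tending to one".

**Definition 1.** A map $T:\mathbb R^n\to\mathbb R^n$ is *ordered* if for all $y\ne y'$ there is an $i$ with
$$y_i\neq y_i'\quad\text{and}\quad (y_i-y_i')(T_i(y)-T_i(y'))\ge0 .$$
A regressor is *ordered* if $T$ is ordered for every design, and *linear* if $T$ is affine for every design. It is a *convex least squares* regressor if $\mu$ minimizes $\frac12\sum_i(V_i-\mu_i)^2+\mathrm{pen}(\mu)$ for a closed proper convex penalty, which may depend on the design.

Ordered maps are the $P_0$-functions of Moré and Rheinboldt (1973). Applying a nondecreasing function to each $T_i$, such as clipping or rounding, preserves the property.

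**Lemma 1.** *Let $\ell$ be strictly convex, and let $\mathrm{pen}:\mathbb R^n\to(-\infty,\infty]$ be any proper function, possibly depending on the design. A regressor that always returns a global minimizer of $\sum_i\ell(V_i-\mu_i)+\mathrm{pen}(\mu)$ is ordered.*

The proof is in the appendix. The lemma covers exact least squares over trees, sparse models or neural networks, including model selection by a complexity penalty. The linear regressors include kernel, nearest neighbor and local polynomial smoothers.

## 3 Causal Inference Procedures

### 3.1 Main Intuition

Inserting a fitted parameter into a likelihood usually inflates its integral. For an ordered fit this cannot happen if the distributions move to the left as the parameter increases.

**Lemma 2.** *Let $T:\mathbb R^n\to[-\delta,\delta]^n$ be Borel and ordered. For each $i$, let $u_i(y,t)$, defined on $\mathbb R\times[-\delta,\delta]$, take values in an interval of length $Z_i$. Suppose it is nondecreasing in $t$ and absolutely continuous in $y$, with a Borel derivative $q_i(y,t)\ge0$ that is lower semicontinuous in $t$. Then*
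$$\int_{\mathbb R^n}\prod_i q_i(y_i,T_i(y))\,dy\le\prod_i Z_i .$$

*Proof.* By adding an arbitrarily small multiple of $\arctan y$, we may assume each $u_i$ is strictly increasing in $y$. Then $U(y)=(u_i(y_i,T_i(y)))_i$ is injective, because $U_i(y)\neq U_i(y')$ at the index supplied by Definition 1.

Suppose first that $T$ takes finitely many values. On the cell $\{T=t\}$, the map $U$ is a product of increasing absolutely continuous maps. The image of the cell therefore has volume $\int_{\{T=t\}}\prod_iq_i(y_i,t_i)\,dy$. These images are disjoint and lie in a box of volume $\prod_iZ_i$.

In general, round each $T_i$ down to the grid $\delta\mathbb Z/k$. Let $k\to\infty$, and use lower semicontinuity and Fatou's lemma. ∎

To count residuals near a point $x$, we add to $p_i$ a bump at $y=x+t$. This bump moves to the right with $t$, but a small leftward drift of the remaining mass compensates for it. The cost of the drift depends on the regression error and not on the width of the bump.

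### 3.2 Meta-Algorithm

Let $K$ be a Lipschitz probability density supported in $[-1,1]$, and let $K_\sigma=\sigma^{-1}K(\cdot/\sigma)$ with $\sigma=\sigma_n\to0$. Let $\hat P$ be the empirical distribution of the residuals, and put
$$\hat p=K_\sigma*\hat P,\qquad L_n=\log(1/\sigma_n).$$

The coupled procedure is as follows.

> Fit $Y$ by $f_n(X)$ and $X$ by $g_n(Y)$ on the whole sample, and form the residual density estimates $\hat p_{\to}$ and $\hat p_{\leftarrow}$. Compute
> $$\Delta_n=H_n(Y)+H(\hat p_{\leftarrow})-H_n(X)-H(\hat p_{\to}).$$
> Given $\tau_n\downarrow0$, output $X\to Y$ if $\Delta_n\ge\tau_n$, output $Y\to X$ if $\Delta_n\le-\tau_n$, and abstain otherwise.

Here $H_n(X)$ and $H_n(Y)$ are any consistent estimates of the marginal entropies. Let $g(y)=\mathbb E[X\mid Y=y]$. Under the additive noise model, Lemma 1 of Kpotufe et al. (2014) identifies the target of $\Delta_n$ as a mutual information:
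$$\Delta=H(Y)+H(X-g(Y))-H(X)-H(\eta)=I(X-g(Y);Y).$$

## 4 Technical overview of results

For an unrestricted regressor, an error of order $\sigma$ can already reverse the decision. Choose the fit so that $r_i$ is $\xi_i$ rounded to $N\sigma\mathbb Z$, with $N\geq2$ fixed. Then $\hat p$ vanishes outside $S=N\sigma\mathbb Z+[-\sigma,\sigma]$, and Gibbs' inequality gives
$$H(\hat p)\le\int|x|\hat p+\log\int_Se^{-|x|}dx\ \xrightarrow{P}\ \mathbb E|\xi|+\log(4/N).$$
The limit is arbitrarily negative for large $N$.

Ordered and linear regressors cannot do this. Theorem 1 shows that consistency alone, with no rate, forces $\hat p\to p$ in $L_1$ whenever $n\sigma\to\infty$. For bounded $p$, the only remaining way to remove entropy is to crowd a vanishing fraction $\theta$ of the residuals into spikes, which removes at most about $\theta L_n$.

We show that a fit with $L_2$ error $R$ has $\theta\le(\sqrt J+o(1))R$, and that this is attained. This gives the exact loss (Theorem 2) and the critical anticausal error (Theorem 3):
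$$R_{\rm crit}=\frac{\Delta}{\sqrt J\,\log(1/\sigma)}.$$
In particular, an error of $o(1/\log n)$ is harmless at every bandwidth $n^{-\beta}$ with $0<\beta<1$. The earlier coupled theorem requires $\beta<1/6$ even in the causal direction.

Theorem 4 strengthens Theorem 1 to an exact coupling for linear and convex least squares regressors.

## 5 Analysis

### 5.1 Residuals at All Scales

**Theorem 1 (Uniform law for residuals).** *Let the regressor be consistent, and either ordered or linear. Let $\mathcal F_n$ be deterministic finite families of Borel functions $\mathbb R^2\to[0,1]$ with $\log\#\mathcal F_n=o(n)$. Then*
$$\max_{\phi\in\mathcal F_n}\Big|\frac1n\sum_i\phi(W_i,r_i)-\mathbb E\phi(W,\xi)\Big|\xrightarrow{P}0 .$$
*Consequently $\int|\hat p-p|\xrightarrow{P}0$ whenever $\sigma\to0$ and $n\sigma\to\infty$.*

No continuity is required of the test functions or the densities. To treat linear regressors we need a second change of variables, proved in the appendix. Recall that $T$ is *firmly nonexpansive* if $|T(y)-T(y')|^2\le\langle T(y)-T(y'),y-y'\rangle$. Convex least squares regressors have this property (Moreau, 1965).

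**Lemma 3.** *Let $T:\mathbb R^k\to\mathbb R^k$ be affine or firmly nonexpansive. For $B\subset\{1,\dots,k\}$, let $U_B(y)$ have coordinates $T_i(y)$ for $i\in B$ and $y_i-T_i(y)$ for $i\notin B$. There are Borel weights $\pi_B\ge0$, summing to one almost everywhere, such that*
$$\int\pi_B(y)\Psi(U_B(y))\,dy\le\int\Psi\qquad\text{for all Borel }\Psi\ge0 .$$

Each of the two hypotheses passes to the map $y_G\mapsto T_G(y)$ obtained by freezing the coordinates outside a set $G$.

**Lemma 4.** *Let the regressor be ordered or linear. Let $\delta>0$, and let $\varphi_i:\mathbb R\to[0,M_i]$ be integrable Borel functions, possibly depending on the design. Then*
$$\mathbb E\Big[\prod_i\Big(1+\frac{\varphi_i(r_i)\mathbf 1\{|T_i|\le\delta\}}{p_i(\xi_i)}\Big)\,\Big|\,W^n\Big]\le\prod_i\Big(1+\int\varphi_i+2\delta M_i\Big).$$

*Proof.* Consider an ordered regressor. By the Vitali–Carathéodory theorem, it suffices to treat lower semicontinuous $\varphi_i$. Clip $T$ to $[-\delta,\delta]^n$ and apply Lemma 2 with
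$$u_i(y,t)=F_i(y)+\int_{-\infty}^{y-t}\varphi_i+M_it .$$
This function is nondecreasing in $t$, and $q_i(y,t)=p_i(y)+\varphi_i(y-t)$. Its range has length at most $1+\int\varphi_i+2\delta M_i$.

For a linear regressor, expand the product. The term indexed by $G$ is at most
$$\int\prod_{i\notin G}p_i(y_i)\prod_{i\in G}\varphi_i(y_i-T_i)\mathbf 1\{|T_i|\le\delta\}\,dy .$$
Freeze the coordinates outside $G$. For each $B\subset G$, the second product is at most $\Psi_B(U_B)$, where
$$\Psi_B(z)=\prod_{i\in B}M_i\mathbf 1\{|z_i|\le\delta\}\prod_{i\in G\setminus B}\varphi_i(z_i).$$
By Lemma 3, the term is at most $\sum_B\int\Psi_B=\prod_{i\in G}(\int\varphi_i+2\delta M_i)$. Sum over $G$. ∎

#### Proof of Theorem 1

Fix $\lambda\in(0,1)$. Choose a continuous, compactly supported $h\ge0$ with $\mathbb E\int|h(W,x)-p_W(x)|\,dx<\lambda$. Put $h_\delta(w,x)=\inf_{|t|\le\delta}h(w,x-t)$. Take $\delta$ so small that $h_\delta$ satisfies the same inequality and $2\delta\sup h\le\lambda$. The i.i.d. weights
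$$\omega_i=\min\{1,\ h_\delta(W_i,\xi_i)/p_i(\xi_i)\}$$
then have mean at least $1-\lambda$.

Apply Lemma 4 with $\varphi_i=\lambda\phi(W_i,\cdot)h(W_i,\cdot)$ and $M_i=\lambda\sup h$. The logarithm of the $i$th factor on the left is at least $\lambda\omega_i\phi(W_i,r_i)\mathbf 1\{|T_i|\le\delta\}-\lambda^2$. By Markov's inequality and a union bound, with probability at least $1-1/n$ every $\phi\in\mathcal F_n$ satisfies
$$\frac1n\sum_i\omega_i\phi(W_i,r_i)\mathbf 1\{|T_i|\le\delta\}\le\frac1n\sum_i\int(\phi h)(W_i,x)\,dx+2\lambda+\frac{\log(n\,\#\mathcal F_n)}{\lambda n}.$$

Removing the weights and indicators costs at most $\lambda+o_P(1)$, uniformly in $\phi$. So does replacing $h(W_i,\cdot)$ by $p_i$. Hoeffding's inequality for the variables $\int\phi(W_i,x)p_i(x)\,dx$ now gives
$$\frac1n\sum_i\phi(W_i,r_i)\le\mathbb E\phi(W,\xi)+4\lambda+o_P(1)$$
uniformly over $\mathcal F_n$. Apply this also to the functions $1-\phi$, and let $\lambda\downarrow0$.

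For the density estimate, write
$$\int|\hat p-K_\sigma*p|=2\sup_S\Big(\int\phi_S\,d\hat P-\int\phi_S\,p\Big),\qquad \phi_S(x)=\int_SK_\sigma(z-x)\,dz.$$
The $\phi_S$ take values in $[0,1]$ and are $O(1/\sigma)$-Lipschitz. For fixed $N$ and $\epsilon$, their restrictions to $[-N,N]$ have a uniform $\epsilon$-net of log-cardinality $O(1/\sigma)=o(n)$. Apply the first claim to this net and to $\mathbf 1\{|x|>N\}$, then let $\epsilon\downarrow0$ and $N\to\infty$. Finally, $K_\sigma*p\to p$ in $L_1$. ∎

### 5.2 The Threshold for Coupled Estimation

In this subsection we assume $n\sigma/\log n\to\infty$.

**Definition 2.** Put $\bar M=\mathbb E\|p_W\|_\infty$. If almost every $p_w$ is uniformly continuous, let $Q_w=p_w\circ F_w^{-1}$, let $\chi_w$ be its least concave majorant on $[0,1]$, and put
$$J_w=\int_0^1\chi_w'(s)^2\,ds,\qquad J=\mathbb EJ_W.$$
The hypothesis $J<\infty$ will include this uniform continuity.

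The quantity $J_w$ is the *antitonic information* of Feng, Kao, Xu and Samworth (2024), who found it as the efficiency bound for convex M-estimation. We use the following facts from their Lemma 1 and Theorem 2. The functions $Q_w$ and $\chi_w$ are continuous and vanish at $0$ and $1$, and $p_w=Q_w\circ F_w$. Moreover, $J_w$ is positive and at most the Fisher information $i(p_w)$, with equality for log-concave $p_w$. Since $\|p_w\|_\infty\le\max\chi_w\le\sqrt{J_w}$, we have $\|p\|_\infty\le\bar M\le\sqrt J$.

**Theorem 2 (Entropy lost to overfitting).**

(a) *Let the regressor be consistent, and either ordered or linear. If $H(\xi)$ is finite, then $H(\hat p)\le H(\xi)+o_P(1)$. If $\bar M<\infty$ and $L_n^2\|T\|_{1,n}\xrightarrow{P}0$, then $H(\hat p)\xrightarrow{P}H(\xi)$.*

(b) *Let $J<\infty$ and $\rho>0$. Every ordered regressor with $\|T\|_{2,n}\le\rho/L_n$ w.h.p. satisfies*
$$H(\hat p)\ge H(\xi)-\rho\sqrt J-o_P(1).$$

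(c) *Let $J<\infty$ and $\rho,\epsilon>0$. There is a convex least squares regressor such that, w.h.p.,*
$$\|T\|_{2,n}\le\rho/L_n\qquad\text{and}\qquad H(\hat p)\le H(\xi)-\rho\sqrt J+\epsilon .$$

**Theorem 3 (Threshold for reversal).** *Let $Y=f(X)+\eta$ with $\eta$ centered and independent of $X$. Suppose $H(X)$ and $H(\eta)$ are finite and $\Delta>0$. Let $f_n$ be consistent, and either ordered or linear. Let $\bar M$ and $J$ refer to the regression of $X$ on $Y$.*

(a) *If $\bar M<\infty$, $g_n$ is ordered or linear, and $L_n^2\|g_n-g\|_{1,n}\xrightarrow{P}0$, the procedure outputs $X\to Y$ w.h.p.*

(b) *If $J<\infty$ and $0<\rho<\Delta/\sqrt J$, it outputs $X\to Y$ w.h.p. for every ordered $g_n$ with $\|g_n-g\|_{2,n}\le\rho/L_n$ w.h.p.*

(c) *Suppose $J<\infty$ and $\rho>\Delta/\sqrt J$. Suppose also that $p_\eta$ is bounded and $L_n^2\|f_n-f\|_{1,n}\xrightarrow{P}0$, as when $f_n=f$. Then some convex least squares $g_n$ with $\|g_n-g\|_{2,n}\le\rho/L_n$ w.h.p. makes it output $Y\to X$ w.h.p.*

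Under Assumption 2 of Kpotufe et al. (2014), the functions $f$, $p_X$ and $p_\eta$ are bounded, and $p_\eta(t)=O(|t|^{-\alpha})$ for some $\alpha>1$. Hence
$$\bar M\le\|p_X\|_\infty\int\sup_{|a|\le\|f\|_\infty}p_\eta(y-a)\,dy<\infty.$$
Part (a) therefore applies to their box-kernel procedure. It relaxes the required anticausal error from $o(\sigma^2)$ to $o(\log^{-2}(1/\sigma))$, and it needs neither exponential tails nor a rate for $f_n$.

For parts (b) and (c), suppose $f$ is Lipschitz and $X,\eta$ have finite Fisher information. Differentiating $\log p_X(x)+\log p_\eta(y-f(x))$ in $x$ then gives $J\le i(p_X)+i(p_\eta)\,\mathbb Ef'(X)^2<\infty$.

To prove the theorems, we measure crowding on the bins $B_j=[j\sigma,(j+1)\sigma)$ by
$$e_n(c)=\sum_j\big(\hat P(B_j)-c\sigma\big)_+ .$$
Let $\gamma(u)=-u\log u$, and for $C\ge1$ let $H^C(q)=\int\gamma(\min\{q,C\})$. The next lemma, proved in the appendix, converts crowding into entropy.

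**Lemma 5.** *Let the regressor be consistent, and either ordered or linear. Then $H^C(\hat p)\xrightarrow{P}H^C(p)$ for every $C\ge1$. If $p$ is bounded, the following also hold.*

(i) *For every $c>0$, $H(\hat p)\ge H(p)-(L_n+O(1))\,e_n(c)-o_P(1)$.*

(ii) *Fix $k$. If $\hat P$ has atoms of masses $\theta_1,\dots,\theta_k$ at points more than $2\sigma$ apart, and $L_n\theta_j\xrightarrow{P}a_j<\infty$, then $H(\hat p)\le H(p)-\sum_ja_j+o_P(1)$.*

**Lemma 6 (Crowding).**

(a) *Let the regressor be consistent, and either ordered or linear, and let $\bar M<\infty$. For any deterministic $\delta=\delta_n>0$, w.h.p.*
$$e_n(2\bar M)\le4\bar M\delta+\|T\|_{1,n}/\delta.$$

(b) *Under the hypotheses of Theorem 2(b), put $R=\rho/L_n$. For every $\kappa>\sqrt J$, w.h.p. $e_n(2\kappa)\le\kappa R$.*

*Proof.* Since $\sum_i|r_i|=O_P(n)$, w.h.p. all residuals lie in $[-n^2,n^2]$. We keep only the bins meeting this interval, of which there are at most $n^4$ for large $n$. Let $A$ range over nonempty unions of these bins.

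Suppose $\mathcal E_A\ge0$ are variables of mean at most one. The probability that $\mathcal E_A>n^{5k}$ for some $k$ and some union $A$ of $k$ bins is at most $\sum_{k\ge1}n^{-k}$. So w.h.p., for all such $A$ simultaneously,
$$\frac1n\log\mathcal E_A\le\frac{5\log n}{n\sigma}|A|=o(1)\,|A|.\tag{1}$$

(a) Apply Lemma 4 with $M_i=\|p_i\|_\infty$ and $\varphi_i=M_i\mathbf 1_A$. Each $i$ with $r_i\in A$ and $|T_i|\le\delta$ contributes a factor of at least $2$. By (1), the law of large numbers and $1/\log2<2$, w.h.p.
$$\hat P(A)\le2\bar M(|A|+2\delta)+\|T\|_{1,n}/\delta\quad\text{for all }A.$$
Take $A$ to be the union of the bins with $\hat P(B_j)>2\bar M\sigma$.

(b) Fix $\lambda\in(0,1/2)$ with $\frac{1+\lambda}{1-\lambda}\sqrt J+\lambda<\kappa$. Put $\delta=\sqrt{R/\lambda}$ and $\Lambda=1/(2\delta)$, so that $\Lambda\to\infty$.

*Step 1: truncation.* The function
$$\tilde\chi_w(s)=\min\{\chi_w(s),\ \Lambda s,\ \Lambda(1-s)\}$$
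is concave and $\Lambda$-Lipschitz. It differs from $\chi_w$ on a set $E_w=(0,\alpha)\cup(1-\alpha',1)$, where $\chi_w(\alpha)=\Lambda\alpha$ and $\chi_w(1-\alpha')=\Lambda\alpha'$. In particular $\alpha,\alpha'\to0$.

By Cauchy–Schwarz, $\Lambda^2\alpha\le\int_0^\alpha\chi_w'^2$, and likewise at the other end. Thus $\Lambda^2|E_w|$ tends to zero and is at most $2J_w$. Dominated convergence gives $\Lambda^2\,\mathbb E|E_W|\to0$.

The variables $s_i=F_i(\xi_i)$ are uniform given the design. Hence the fraction of indices with $s_i\in E_i$ is $o_P(\Lambda^{-2})=o_P(R)$. Put $\psi_i=\tilde\chi_i'(s_i)$. Since $\psi_i^2\le\chi_i'(s_i)^2+\Lambda^2\mathbf 1\{s_i\in E_i\}$ almost surely,
$$\|\psi\|_{2,n}\le\sqrt J+o_P(1).\tag{2}$$

*Step 2: an exponential inequality.* For an open set $A$ with $|A|<\delta$, and for $|t|\le\delta$, define
$$b(y,t)=t+|A\cap(-\infty,y-t)|,\qquad u_i(y,t)=F_i(y)+\lambda\,\tilde\chi_i(F_i(y))\,b(y,t).$$
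Both functions are nondecreasing in $t$, and $|b|\le|t|+|A|\le1/\Lambda$. The derivative of $u_i$ in $y$ is
$$q_i(y,t)=p_i(y)\big[1+\lambda\tilde\chi_i'(F_i(y))\,b(y,t)\big]+\lambda\tilde\chi_i(F_i(y))\,\mathbf 1_A(y-t).$$
It is nonnegative and lower semicontinuous in $t$, and $u_i(\cdot,t)$ increases from $0$ to $1$. So Lemma 2 applies, with $Z_i=1$, to the map $\bar T$ obtained by clipping $T$ to $[-\delta,\delta]^n$.

Set
$$x_i=\mathbf 1\{r_i\in A,\ |T_i|\le\delta,\ s_i\notin E_i\},\qquad z_i=|\psi_i|(|\bar T_i|+|A|)\in[0,1].$$
When $s_i\notin E_i$ we have $\tilde\chi_i(s_i)\ge p_i(\xi_i)$. Therefore $q_i(\xi_i,\bar T_i)/p_i(\xi_i)\ge1+\lambda(x_i-z_i)$. Using $\log(1+v)\ge v-v^2$ for $|v|\le\frac12$, and $(x_i-z_i)^2\le x_i+z_i$, we obtain
$$\mathbb E\exp\Big(\lambda(1-\lambda)\sum_ix_i-\lambda(1+\lambda)\sum_iz_i\Big)\le1.\tag{3}$$
Approximation from outside by open sets extends (3) to unions of bins with $|A|<\delta$. Inequality (3) is an exponential counterpart of the integration by parts of Stein (1981).

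*Step 3: heavy bins.* By Cauchy–Schwarz, $n^{-1}\sum_iz_i\le\|\psi\|_{2,n}(R+|A|)$ w.h.p. The fraction of indices with $|T_i|>\delta$ is w.h.p. at most $R^2/\delta^2=\lambda R$. Combining these bounds with Step 1, (1) and (3), we find that w.h.p.
$$\hat P(A)\le\kappa(R+|A|)\quad\text{for every union of bins with }|A|<\delta.\tag{4}$$

Call a bin *heavy* if its mass exceeds $2\kappa\sigma$. By (4), a union of heavy bins of measure less than $\delta$ has measure at most $R$. For large $n$ we have $R+\sigma<\delta$, so adding heavy bins one at a time never reaches measure $\delta$. Thus (4) applies to the union $A$ of all heavy bins, and
$$e_n(2\kappa)=\hat P(A)-2\kappa|A|\le\kappa R.\qquad∎$$

The matching construction uses a discretized form of the variational characterization of $J_w$ due to Feng et al. It is proved in the appendix.

**Lemma 7.** *Let $J<\infty$ and $\epsilon>0$. There are points $x_1<\dots<x_k$ and a bounded Borel function $s(w,x)$ with the following properties. Each $s(w,\cdot)$ is a step function whose only jumps are $c_j(w)\ge0$ at $x_j$, and*
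$$\mathbb Es(W,\xi)^2<1,\qquad\sum_j\mathbb E[c_j(W)p_W(x_j)]>\sqrt J-\epsilon .$$

#### Proof of Theorem 2

(a) We have $H(\hat p)\le H^C(\hat p)\xrightarrow{P}H^C(p)$, and $H^C(p)\downarrow H(p)$ as $C\to\infty$. This gives the upper bound. For the second claim, Lemma 6(a) with $\delta=\epsilon/L_n$ gives $L_ne_n(2\bar M)\le4\bar M\epsilon+o_P(1)$. Since $\epsilon$ is arbitrary, Lemma 5(i) gives the lower bound.

(b) Lemmas 5(i) and 6(b) give $H(\hat p)\ge H(p)-\kappa\rho-o_P(1)$ for every $\kappa>\sqrt J$.

(c) Take $s$ from Lemma 7 with accuracy $\epsilon/(2\rho)$, and let $R=\rho/L_n$. Define the convex functions
$$S_i(x)=R\int_0^xs(W_i,z)\,dz,\qquad \mathrm{pen}(\mu)=\sum_iS_i^*(\mu_i-m(W_i)),$$
where $S_i^*$ is the convex conjugate. The optimality condition is $r_i\in\partial S_i^*(T_i)$, or equivalently $T_i\in\partial S_i(r_i)$.

It follows that $|T_i|\le R\|s\|_\infty$, and that $T_i=Rs(W_i,\xi_i)$ unless $\xi_i$ is within $R\|s\|_\infty$ of some $x_j$. Hence
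$$\|T\|_{2,n}^2/R^2\xrightarrow{P}\mathbb Es(W,\xi)^2<1,$$
which is the required error bound. Setting $m_n=m$ away from the design points also makes $m_n$ uniformly consistent.

We have $r_i=x_j$ exactly when $\xi_i\in x_j+\partial S_i(x_j)$. This is an interval of length $Rc_j(W_i)$ within $O(R)$ of $x_j$. By continuity of $p_w$ and dominated convergence (recall $\bar M<\infty$), the event has probability $R\,\mathbb E[c_j(W)p_W(x_j)]+o(R)$.

These events are independent over $i$, and $n^{-1/2}=o(R)$. Therefore
$$L_n\hat P(\{x_j\})\xrightarrow{P}\rho\,\mathbb E[c_j(W)p_W(x_j)].$$
Lemma 5(ii) completes the proof. ∎

The rate in part (a) is also sharp. If $\xi$ is uniform on $[-1,1]$ and independent of $W$, the ordered fit $T_i=(\xi_i-1+1/L_n)_+$ has $\|T\|_{1,n}=O_P(L_n^{-2})$. By Lemma 5(ii), it removes at least $1/2-o_P(1)$ from the entropy.

#### Proof of Theorem 3

All entropies involved are finite. Indeed, the variances are finite, $H(Y)\ge H(\eta)$, and $H(X-g(Y))\ge H(X\mid Y)=H(X)+H(\eta)-H(Y)$.

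Theorem 2(a) gives $H(\hat p_\to)\le H(\eta)+o_P(1)$. Applying Theorem 2 in the anticausal direction then yields $\Delta_n\ge\Delta-o_P(1)$ in case (a), and $\Delta_n\ge\Delta-\rho\sqrt J-o_P(1)$ in case (b).

In case (c), Theorem 2(a) gives $H(\hat p_\to)\xrightarrow{P}H(\eta)$. Take $g_n$ from Theorem 2(c) with $\epsilon=(\rho\sqrt J-\Delta)/2$. Then $\Delta_n\le-\epsilon+o_P(1)$. All three conclusions follow because $\tau_n\to0$. ∎

### 5.3 Exact Coupling with a Sample of Errors

**Theorem 4.** *Let the regressor be linear or convex least squares, with $\mathbb E\|T\|_{1,n}\to0$. On an extension of the probability space there are $\xi_1',\dots,\xi_n'$ such that the pairs $(W_i,\xi_i')$ are i.i.d. copies of $(W,\xi)$ and*
$$\mathbb E\,\#\{i:r_i\ne\xi_i'\}=o(n).$$

The $\xi_i'$ are not the original errors, which typically differ from the residuals at every index. The theorem transfers consistency from true errors to residuals for every statistic that is insensitive to changing $o(n)$ entries.

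#### Proof of Theorem 4

We use the inequality of Marton (1986): if $\nu$ is a product of $n$ probability measures, any law $P$ can be coupled with $\nu$ so that the expected fraction of differing coordinates is at most $\sqrt{D(P\|\nu)/(2n)}$. Here $D$ is relative entropy. The coupling is built from successive maximal couplings, so it is measurable in any parameters.

Condition on the design and fix $a,\epsilon\in(0,1)$. Put
$$k_a(x)=\frac{e^{-|x|/a}}{2a},\qquad\tilde p_i=p_i*k_a,\qquad d_i=\int(p_i-\tilde p_i)_+.$$
Since $\tilde p_i\le1/(2a)$ and $\log\tilde p_i$ is $(1/a)$-Lipschitz,
$$\tilde p_i(\xi_i)\,e^{-|T_i|/(\epsilon a)}\le\min\{\tilde p_i(r_i),\ \epsilon k_{\epsilon a}(T_i)\}.\tag{5}$$

Given the errors, place each $i$ in a set $G$ independently with probability $\min\{1,\tilde p_i(\xi_i)/p_i(\xi_i)\}$. Freeze the coordinates outside $G$, and draw $B\subset G$ with the weights of Lemma 3. Define
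$$Z_i=\begin{cases}(1,r_i),&i\in G\setminus B,\\(2,T_i),&i\in B,\\(3,\xi_i),&i\notin G.\end{cases}$$

Let $\nu_i$ be the measure on $\{1,2,3\}\times\mathbb R$ with densities $\tilde p_i$, $\epsilon k_{\epsilon a}$ and $(p_i-\tilde p_i)_+$ on the three copies of $\mathbb R$. Its mass is $1+\epsilon+d_i$. Let $\bar\nu_i$ be its normalization.

The joint density of $G$ and the errors is at most $\prod_{i\in G}\tilde p_i\prod_{i\notin G}(p_i-\tilde p_i)_+$. Apply (5) and Lemma 3, and sum over $G$ and $B$. For every Borel $\Psi\ge0$ this gives
$$\mathbb E\Big[\Psi(Z)\,e^{-\sum_i|T_i|/(\epsilon a)}\,\Big|\,W^n\Big]\le\int\Psi\,d(\otimes_i\nu_i).$$
Take $\Psi=e^\phi$ with $\phi$ bounded, and use Jensen's inequality. The variational formula $D(P\|\nu)=\sup_\phi\{\int\phi\,dP-\log\int e^\phi d\nu\}$ yields
$$D\big(P_{Z\mid W^n}\,\|\otimes_i\bar\nu_i\big)\le\sum_i\Big(\epsilon+d_i+\frac{\mathbb E[|T_i|\mid W^n]}{\epsilon a}\Big).$$

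Couple $Z$ with $\otimes_i\bar\nu_i$ by Marton's inequality. Each $\bar\nu_i$ is within total variation distance $1-\frac{1-d_i}{1+\epsilon+d_i}\le\epsilon+2d_i$ of the law of $(1,\xi_i')$ with $\xi_i'\sim p_i$. Couple these coordinate by coordinate. Whenever $Z_i=(1,\xi_i')$, we have $r_i=\xi_i'$.

Now average over the design, and write $d=\mathbb Ed_1$. The expected fraction of disagreements is at most
$$\sqrt{\frac12\Big(\epsilon+d+\frac{\mathbb E\|T\|_{1,n}}{\epsilon a}\Big)}+\epsilon+2d.$$
As $a\to0$, $d\to0$ by dominated convergence. Let $a,\epsilon\to0$ slowly enough with $n$. ∎

## 6 Final Remarks

The reversal comes entirely from spikes of vanishing mass, which suggests a remedy. Suppose $p_\eta\le C$ for a known $C\ge1$, and use the capped entropy $H^C$ for both sets of residuals. Lemma 5 and $H^C\ge H$ give $\Delta_n\ge\Delta-o_P(1)$ for all consistent ordered or linear regressors, with no rate condition.

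Theorem 3(c) is a worst-case statement. Its penalty depends on the distribution, and a particular regressor may well succeed above the threshold. We do not treat the boundary case $\rho\sqrt J=\Delta$. Local optimization and tuning by cross-validation need not give ordered or linear fits, so they are not covered in general. We also do not know whether Theorem 4 extends to nonconvex least squares.

## A Omitted Proofs: Sections 2 and 5.1

**Proof of Lemma 1.** Let $\mu,\mu'$ be the fits for responses $v\ne v'$. Adding the two optimality inequalities cancels the penalties and gives
$$\sum_i\big[\ell(v_i-\mu_i')+\ell(v_i'-\mu_i)-\ell(v_i-\mu_i)-\ell(v_i'-\mu_i')\big]\ge0 .$$
The $i$th term vanishes if $v_i=v_i'$. If $(v_i-v_i')(\mu_i-\mu_i')<0$, its first two arguments lie strictly between the last two and have the same sum, so the term is negative by strict convexity. This cannot happen at every index with $v_i\ne v_i'$. ∎

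**Proof of Lemma 3.** The map $T$ is Lipschitz, hence differentiable almost everywhere. Expanding the determinant of $I=(I-DT)+DT$ by rows gives $\sum_B\det DU_B=1$. So the weights
$$\pi_B=\frac{|\det DU_B|}{\sum_{B'}|\det DU_{B'}|}$$
satisfy $\pi_B\le|\det DU_B|$. By the area formula, it suffices to show that $U_B$ is injective on the set where its derivative exists and is nonsingular. This is clear for affine $T$.

Let $T$ be firmly nonexpansive, so that $N=\mathrm{id}-2T$ is $1$-Lipschitz. Suppose $U_B(y)=U_B(y')$ with $y\ne y'$. The increments of $T$ and $\mathrm{id}-T$ between these points have disjoint supports, so $|N(y)-N(y')|=|y-y'|$. A $1$-Lipschitz map of Euclidean space that preserves the distance between two points is affine on the segment joining them. Hence $U_B$ is affine, and therefore constant, on $[y,y']$. Its derivative at $y$, if it exists, is singular. ∎

## B Omitted Proofs: Section 5.2

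**Proof of Lemma 5.** The function $\gamma(\min\{u,C\})$ is bounded and uniformly continuous. Theorem 1 therefore gives convergence of the integrals defining $H^C$ over any bounded interval. The same function is $O(u^{2/3})$ in absolute value, and Hölder's inequality gives
$$\int_{|x|>N}\hat p^{2/3}\le\Big(\int|x|\hat p\Big)^{2/3}(2/N)^{1/3}.$$
Here $\int|x|\hat p=O_P(1)$, and the same bound holds for $p$. Hence $H^C(\hat p)\xrightarrow{P}H^C(p)$.

Now let $C\ge\max\{1,\|p\|_\infty\}$, and put $d(u)=(u\log u-C\log C)_+$. Then
$$H(\hat p)=H^C(\hat p)-\int d(\hat p)=H(p)-\int d(\hat p)+o_P(1).$$

(i) Take also $C\ge3c\|K\|_\infty$. Split $\hat P$ into a measure giving each bin mass at most $c\sigma$ and a remainder of mass $e_n(c)$. A kernel window meets at most three bins, so the first part contributes at most $C$ to $\hat p$. Thus $\int(\hat p-C)_+\le e_n(c)$. Conclude using $d(u)\le(u-C)(1+\log u)$ for $u>C$, together with $\hat p\le\|K\|_\infty/\sigma$.

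(ii) On the window around the $j$th atom $x_j$, we have $\hat p\ge\theta_jK_\sigma(\cdot-x_j)$. The windows are disjoint, and $d$ is nonnegative and nondecreasing. Therefore
$$\int d(\hat p)\ge\sum_j\big[\theta_jL_n+\theta_j\log\theta_j-\theta_jH(K)-2\sigma C\log C\big]\xrightarrow{P}\sum_ja_j.\qquad∎$$

**Proof of Lemma 7.** Let $\beta_w$ be $-\chi_w'$ clipped to $[-N,N]$, taken right-continuous and continuous at the endpoints. It is nondecreasing. Since $\chi_w$ is affine on each component of $\{\chi_w>Q_w\}$, the measure $d\beta_w$ is carried by $\{\chi_w=Q_w\}$. Integration by parts gives
$$\int Q_w\,d\beta_w=\int\chi_w\,d\beta_w=-\int_0^1\beta_w\chi_w'\ge\int_0^1\beta_w^2 .$$
Put $J^{(N)}=\mathbb E\int_0^1\beta_W^2$, which increases to $J$ as $N\to\infty$.

For a grid $-\infty=x_0<x_1<\dots<x_{k+1}=\infty$, define $s(w,x)=\beta_w(F_w(x_j))$ on $[x_j,x_{j+1})$. Let the finite grid points extend in both directions while their spacing tends to zero. Bounded convergence gives $\mathbb Es(W,\xi)^2\to J^{(N)}$.

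For each $w$, the sum $\sum_jc_j(w)p_w(x_j)$ is a Riemann–Stieltjes sum for $\int Q_w\,d\beta_w$, because $p_w=Q_w\circ F_w$ and $Q_w(1)=0$. Its mesh tends to zero. By Fatou's lemma,
$$\liminf\sum_j\mathbb E[c_j(W)p_W(x_j)]\ge J^{(N)}.$$
Choose $N$ large and then the grid fine. Dividing $s$ by a number slightly larger than $(\mathbb Es(W,\xi)^2)^{1/2}$ gives the claim. ∎
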